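\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assup}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title[A short proof for the forward-backward-forward system]
{A Short Convergence Proof for the Forward-Backward-Forward Dynamical System
for Mixed Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Mixed variational inequalities; forward-backward-forward dynamics;
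weak convergence; demiclosedness; exponential stability}
\subjclass[2020]{47H05, 47J20, 34G20, 90C25}

\begin{document}

\begin{abstract}
Nwakpa, Izuchukwu and Okeke proved that the forward-backward-forward dynamical
system of a monotone Lipschitz mixed variational inequality in a Hilbert space
converges weakly to a solution. We derive this theorem from one elementary
inequality for the vector field. Evaluated at a solution, the inequality is the
Lyapunov estimate. Evaluated at a weak cluster point, it shows that this point
is a solution. Maximal monotonicity, Minty's argument and almost everywhere
differentiation are not needed. We also recover the exponential stability
theorem, and we show by an example that monotonicity cannot be weakened to the
general monotonicity condition in infinite dimensions.
\end{abstract}

\maketitle

\section{Introduction}

Mixed variational inequalities describe equilibrium problems that combine an
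operator with a nonsmooth convex term. Throughout, $\CC$ is a nonempty closed
convex subset of a real Hilbert space $\HH$, the operator $\TT:\HH\to\HH$ is
$\beta$-Lipschitz with $\beta>0$, and $h:\CC\to(-\infty,+\infty]$ is proper,
convex and lower semicontinuous, with effective domain $D\subset\CC$. One seeks
$p\in D$ with
\begin{equation}\label{MVI}
\ip{\TT p}{v-p}+h(v)-h(p)\ge0\qquad\forall v\in\CC .
\end{equation}
We write $S$ for the set of such points. The case $h=0$ is Stampacchia's
variational inequality, and the case $\TT=0$ is convex minimization.

Tseng's forward-backward-forward method \cite{Tseng} solves monotone problems of
this kind with one proximal evaluation per step. Its continuous version, system
\eqref{DS} below, was introduced by Banert and Bo\c{t} \cite{BB} for monotone
inclusions. Bo\c{t}, Csetnek and Vuong \cite{BCV} studied it for pseudomonotone
variational inequalities, and Nwakpa, Izuchukwu and Okeke \cite{NIO} studied it
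for \eqref{MVI}. The main result of the last paper, \cite[Theorem 3.6]{NIO},
states that both trajectories of \eqref{DS} converge weakly to a point of $S$,
provided that $S\ne\emptyset$, that $\TT$ is monotone and sequentially weakly
continuous, and that the stepsize satisfies $0<\lambda<1/(1+\beta^2)$. By
\cite[Theorem 2]{BB}, the conclusion holds for all $\lambda<1/\beta$ and without
weak continuity. We prove it in this stronger form.

In each of these papers the Lyapunov estimate is followed by a separate argument
showing that weak cluster points are solutions. The proofs in \cite{BCV,NIO}
pass to the limit in the dual inequality and return to \eqref{MVI} by Minty's
argument along segments. The proof in \cite{BB}, the shortest we know, quotes
the maximal monotonicity of a sum, here $\partial h+\TT$, and the weak-strong
closedness of maximally monotone graphs. The recent analysis of the discrete
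method in \cite{Le} also rests on maximality. In the general theorem of Zhu, Hu
and Fang \cite[Theorem 3.1]{ZHF} on quasi-nonexpansive flows, the required
closedness property is a hypothesis.

We show that no separate argument is needed. The contributions are as follows.
\begin{itemize}
\item We write the Lyapunov estimate for two arbitrary points
(Lemma \ref{key}). The cluster point step then becomes a substitution into this
same inequality.
\item This gives a self-contained proof of weak convergence
(Theorem \ref{main}). It uses no subdifferentials, no dual problem and no limit
involving $h$, and it never differentiates the trajectory $y$.
\item As a complement, we settle what happens under the two weaker
monotonicity conditions mentioned in \cite{NIO} (Proposition \ref{variants} and
Example \ref{counter}).
\end{itemize}

The ingredients have the following sources. The factored form \eqref{ops} of the
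vector field is from \cite[Section 3]{BB}. Inequality \eqref{warped} is a case
of a property of warped resolvents due to B\`ui and Combettes
\cite[Proposition 3.10(iii)]{BuiC}. Inserting a weak limit into a two-point
inequality is the usual way to prove Browder's demiclosedness principle for
nonexpansive maps \cite[Theorem 4.27]{BC}. Steps 2 and 4 of our proof are the
classical arguments of Barb\u{a}lat \cite{Barbalat} and Opial \cite{Opial},
which are combined in the same way in \cite{ZHF}. What we add is the form
\eqref{star} of the estimate and its double use. None of the results just cited
is assumed.

Section \ref{pre} recalls the proximal map. Section \ref{results} proves weak
convergence and then treats exponential stability and nonmonotone operators.
Section \ref{examples} tests the hypotheses on two examples, and Section
\ref{conclusion} concludes.

\section{Preliminaries}\label{pre}

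The symbol $\rightharpoonup$ denotes weak convergence. The proof of the main
theorem takes three textbook facts for granted. Bounded sequences in $\HH$ have
weakly convergent subsequences. An autonomous differential equation with a
globally Lipschitz right-hand side has a unique global $C^1$ solution for each
initial value. Finally, for $\lambda>0$ the proximal map
\[
Pa=\operatorname{prox}_{\lambda h}(a)
=\operatorname*{argmin}_{v\in\CC}\Big\{\lambda h(v)+\tfrac12\|a-v\|^2\Big\}
\]
is well defined from $\HH$ to $D$; see \cite{BC}. We include the proof of its
standard characterization.

\begin{lemma}\label{prox}
For $a\in\HH$ and $w\in D$, we have $w=Pa$ if and only if
\begin{equation}\label{char}
\ip{a-w}{v-w}\le\lambda\,[h(v)-h(w)]\qquad\forall v\in D.
\end{equation}
Moreover, $P$ is $1$-Lipschitz, and indeed
\begin{equation}\label{firm}
\|Pa-Pb\|^2\le\ip{a-b}{Pa-Pb}\qquad\forall a,b\in\HH.
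\end{equation}
\end{lemma}

\begin{proof}
If $w=Pa$, compare $w$ with $w+\sigma(v-w)$, use the convexity of $h$, divide by
$\sigma$ and let $\sigma\downarrow0$. This gives \eqref{char}. The converse
follows from $\frac12\|a-v\|^2\ge\frac12\|a-w\|^2-\ip{a-w}{v-w}$. To get
\eqref{firm}, add \eqref{char} for $a$ with $v=Pb$ to \eqref{char} for $b$ with
$v=Pa$.
\end{proof}

Only the first of the following notions enters the main theorem.

\begin{definition}
For $u,v\in D$ put $G(u,v)=\ip{\TT u}{v-u}+h(v)-h(u)$. We say that $\TT$
\begin{enumerate}
\item[(i)] is \emph{monotone on $\CC$} if $\ip{\TT u-\TT v}{u-v}\ge0$ for all
$u,v\in\CC$;
\item[(ii)] is \emph{$h$-pseudomonotone} if $G(u,v)\ge0$ implies $G(v,u)\le0$;
\item[(iii)] is \emph{$h$-strongly pseudomonotone} with modulus $\mu>0$ if
$G(u,v)\ge0$ implies $G(v,u)\le-\mu\|u-v\|^2$;
\item[(iv)] satisfies the \emph{general monotonicity condition} if $G(v,p)\le0$
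for all $v\in D$ and $p\in S$.
\end{enumerate}
Each of (i) and (iii) implies (ii), and (ii) implies (iv).
\end{definition}

\section{Main Results}\label{results}

\begin{assup}\label{ass}
With $\CC$, $h$ and $\TT$ as in the introduction:
\begin{enumerate}
\item[(A$_1$)] $S\neq\emptyset$ and $0<\lambda<1/\beta$;
\item[(A$_2$)] $\TT$ is monotone on $\CC$.
\end{enumerate}
\end{assup}

\begin{remark}
The hypotheses of \cite[Theorem 3.6]{NIO} imply these, since
$1/(1+\beta^2)<1/\beta$. The abstract of \cite{NIO} mentions only the general
monotonicity condition, but its hypothesis (C$_4$) and its proof require
monotonicity. Example \ref{counter} shows that the weaker condition would not
suffice.
\end{remark}

For $x_0\in\HH$, the forward-backward-forward system is
\begin{equation}\label{DS}
\begin{cases}
y(t)=\operatorname{prox}_{\lambda h}\big(x(t)-\lambda\TT x(t)\big),\\
\dot x(t)+x(t)=y(t)+\lambda\big[\TT x(t)-\TT y(t)\big],\\
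x(0)=x_0.
\end{cases}
\end{equation}
Put $\kappa=1-\lambda\beta>0$ and define the Lipschitz maps
\begin{equation}\label{ops}
K=I-\lambda\TT,\qquad Y=P\circ K,\qquad F=K-K\circ Y,\qquad r(u)=\|u-Yu\|.
\end{equation}
Then \eqref{DS} reads $\dot x=-Fx$, $y=Yx$, so it has a unique global solution.
Lemma \ref{prox} with $a=Kp$ and $w=p$ shows that $p\in S$ if and only if
$r(p)=0$. Since $Fu$ differs from $u-Yu$ by a vector of norm
$\lambda\|\TT u-\TT Yu\|\le\lambda\beta\,r(u)$, we have
\begin{equation}\label{size}
\|Fu\|\le2r(u),\qquad\ip{Fu}{u-Yu}\ge\kappa\,r(u)^2 .
\end{equation}

\begin{lemma}\label{key}
Under Assumptions \ref{ass}, all $u,v\in\HH$ satisfy
\begin{equation}\label{star}
\ip{Fu-Fv}{u-v}\ \ge\ \kappa\,r(u)^2+\kappa\,r(v)^2-4\,r(u)\,r(v).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{firm}, and then by the monotonicity of $\TT$ at $Yu,Yv\in\CC$,
\begin{equation}\label{warped}
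\ip{Ku-Kv}{Yu-Yv}\ge\|Yu-Yv\|^2\ge\ip{KYu-KYv}{Yu-Yv}.
\end{equation}
Thus $\ip{Fu-Fv}{Yu-Yv}\ge0$, that is,
\[
\ip{Fu-Fv}{u-v}\ge\ip{Fu-Fv}{(u-Yu)-(v-Yv)}.
\]
Expand the right-hand side and bound its four terms by \eqref{size}.
\end{proof}

\begin{theorem}\label{main}
Under Assumptions \ref{ass}, for every $x_0\in\HH$ the trajectories $x(t)$ and
$y(t)$ of \eqref{DS} converge weakly to the same point of $S$ as $t\to+\infty$.
\end{theorem}

\begin{proof}
Write $\rho(t)=r(x(t))=\|x(t)-y(t)\|$ and $\varphi_p(t)=\|x(t)-p\|^2$.

\emph{Step 1: distances to solutions decrease.} For $p\in S$ we have $r(p)=0$
and $Fp=0$. So \eqref{star} with $u=x(t)$ and $v=p$ gives
\begin{equation}\label{lyap}
\dot\varphi_p=-2\ip{Fx}{x-p}\le-2\kappa\rho^2 .
\end{equation}
Hence $\varphi_p$ decreases to its infimum, and $x$ is bounded.

\emph{Step 2: $\rho(t)\to0$.} As $\dot x=-Fx$ is bounded and $r$ is Lipschitz,
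$\rho$ is $L$-Lipschitz for some $L>0$. So $\rho\ge\rho(t)/2$ on
$[t,\,t+\rho(t)/(2L)]$. Integrating \eqref{lyap} over this interval gives
$\kappa\rho(t)^3/(4L)\le\varphi_p(t)-\inf\varphi_p\to0$.

\emph{Step 3: weak cluster points are solutions.} Let
$x_n=x(t_n)\rightharpoonup c$ with $t_n\to+\infty$. Then $r(x_n)\to0$, and
$\|Fx_n\|\to0$ by \eqref{size}. Take $u=x_n$ and $v=c$ in \eqref{star}. The
left-hand side tends to $0$ and the right-hand side to $\kappa\,r(c)^2$. Hence
$r(c)=0$, that is, $c\in S$.

\emph{Step 4: there is only one weak cluster point.} If $c$ and $c'$ are weak
cluster points, then by Steps 1 and 3 the function
\[
2\ip{x(t)}{c-c'}=\varphi_{c'}(t)-\varphi_c(t)+\|c\|^2-\|c'\|^2
\]
has a limit. Therefore $\ip{c}{c-c'}=\ip{c'}{c-c'}$, and $c=c'$. Being bounded,
$x(t)$ converges weakly to this point of $S$. By Step 2, so does $y(t)$.
\end{proof}

This completes the proof of \cite[Theorem 3.6]{NIO}. The rest of the paper
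consists of complements.

Suppose now that only (A$_1$) holds. Inequality \eqref{char} with $a=Ku$ can be
written as
\begin{equation}\label{gap}
\ip{Fu}{v-Yu}\le\lambda\,G(Yu,v)\qquad\forall u\in\HH,\ v\in D.
\end{equation}
Together with \eqref{size}, it gives for every $p\in S$
\begin{equation}\label{lyap2}
\dot\varphi_p=-2\ip{Fx}{x-y}+2\ip{Fx}{p-y}\le-2\kappa\|x-y\|^2+2\lambda\,G(y,p).
\end{equation}
From this we recover the second theorem of \cite{NIO}. As in that paper, a
solution is taken as given. The rate and the argument are those of
\cite[Theorem 3]{BB} for strongly monotone inclusions.

\begin{theorem}\label{expo}
Assume {\rm(A$_1$)}, let $p\in S$, and let $\TT$ be $h$-strongly pseudomonotone
with modulus $\mu$. Then $S=\{p\}$, and for all $x_0\in\HH$ and $t\ge0$,
\[
\|x(t)-p\|^2\le\|x_0-p\|^2e^{-\alpha t},\qquad
\alpha=\frac{2\kappa\lambda\mu}{\kappa+\lambda\mu}.
\]
\end{theorem}

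\begin{proof}
Since $G(p,y)\ge0$, we have $G(y,p)\le-\mu\|y-p\|^2$. By \eqref{lyap2} and the
Cauchy--Schwarz inequality,
\[
\dot\varphi_p\le-2\kappa\|x-y\|^2-2\lambda\mu\|y-p\|^2
\le-\alpha\big(\|x-y\|+\|y-p\|\big)^2\le-\alpha\varphi_p .
\]
So $e^{\alpha t}\varphi_p(t)$ is nonincreasing. Trajectories that start in $S$
are constant, whence $S=\{p\}$.
\end{proof}

\begin{remark}
We have $\kappa\ge1-\lambda(1+\beta^2)$ and
$\frac{\lambda\mu}{\kappa+\lambda\mu}\ge q\ge q^2$, where
$q=\frac{\lambda\mu}{1+\lambda(\mu+\beta)}$. Hence $\alpha$ is at least the rate
$2[1-\lambda(1+\beta^2)]q^2$ of \cite[Theorem 3.7]{NIO}.
\end{remark}

It is suggested in \cite[Remark 3.2]{NIO} that $h$-pseudomonotonicity can replace
monotonicity in the weak convergence theorem. Part (b) below confirms this. For
$h=0$, compare \cite[Theorem 2.1]{BCV}.

\begin{proposition}\label{variants}
Theorem \ref{main} remains true if {\rm(A$_2$)} is replaced by either of the
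following:
\begin{enumerate}
\item[(a)] the general monotonicity condition holds and $\dim\HH<\infty$;
\item[(b)] $\TT$ is $h$-pseudomonotone and sequentially weakly continuous on
$\CC$.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases \eqref{lyap2} implies \eqref{lyap}, so only Step 3 changes. In
case (a) it follows from the continuity of $r$.

In case (b), put $y_n=Yx_n$, so that $y_n\rightharpoonup c$. By \eqref{gap},
$\liminf G(y_n,v)\ge0$ for every $v\in D$. In particular $h(y_n)$ is bounded
above. Since $\CC$ is weakly closed and $h$ is weakly lower semicontinuous,
$c\in D$. Suppose that $r(c)>0$, and put $d=Yc$ and $z=(c+d)/2$. By
\eqref{char},
\[
\Delta:=\ip{\TT c}{z-d}+h(z)-h(d)\ge\frac{r(c)^2}{2\lambda}.
\]
Weak continuity gives $G(y_n,z)-G(y_n,d)\to\Delta$, so $G(y_n,z)>0$ for large
$n$. Then $G(z,y_n)\le0$, and in the limit $G(z,c)\le0$. But $c-z=z-d$ and
$h(c)-h(z)\ge h(z)-h(d)$, so
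\[
G(z,c)\ge\Delta+\ip{\TT z-\TT c}{z-d}
\ge\Big(\frac1{2\lambda}-\frac\beta4\Big)r(c)^2>0,
\]
a contradiction.
\end{proof}

\section{Examples}\label{examples}

\begin{example}
The bound on the stepsize is sharp. Let $\CC=\HH=\mathbb R$, $h=0$,
$\TT=\beta I$ and $\lambda=1/\beta$. Then $K=0$ and $F=0$, so $x(t)=x_0$ for all
$t$, whereas $S=\{0\}$.
\end{example}

\begin{example}\label{counter}
We construct a problem with $S=\{0\}$ and $\lambda<1/(1+\beta^2)$ in which $\TT$
is sequentially weakly continuous on $\CC$ and satisfies the general
monotonicity condition, yet some trajectory has no weak cluster point in $S$.

Regard $\HH=\mathbb R\times\mathbb R\times L^2((0,1);\mathbb C)$ as a real
Hilbert space with points $z=(\tau,s,u)$, and let $\theta$ be the variable in
$(0,1)$. Let $B$ be the closed ball of radius $3$ about $0$, and let $\Pi$ be
the projection onto $B$. Put
\[
\CC=\{z\in B:\|u\|\le s\},\qquad h=0,\qquad
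Az=(\tau|\tau|,\ s,\ -u+i\tau\theta u).
\]
On $B$ the map $A$ is $13$-Lipschitz and sequentially weakly continuous. Fix
$\lambda=1/500$, $a=1+\lambda$ and $b=1-\lambda$.

\emph{The trajectory.} Let $x=(\tau,s,u)$ solve \eqref{DS} for the operator
$A\circ\Pi$ with $x_0=(\delta,1,1)$, where $\delta>0$ is small. Put $\nu=\|u\|$.
The constants in $O(\cdot)$ below do not depend on $\delta$ or $t$. As long as
\begin{equation}\label{regime}
|\tau|,\ |s-1|,\ |\nu-1|<\lambda/2,
\end{equation}
both $x$ and $Kx=(\sigma,bs,w)$ lie in $B$, where
$\sigma=\tau-\lambda\tau|\tau|$ and $w=(a-i\lambda\tau\theta)u$. Also
$\|w\|\ge a\nu>bs>0$. The projection of $Kx$ onto the cone $\{\|u\|\le s\}$
stays in $B$, so it equals $y$. Thus
\[
y=(\sigma,\ m\|w\|,\ mw),\qquad m=\frac{bs+\|w\|}{2\|w\|}.
\]
The equation $\dot x=Ky-Kx$ becomes
\begin{gather*}
\dot\tau=-\lambda\sigma|\sigma|,\qquad \dot s=b\,(m\|w\|-s),\\
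\dot u=\Big[a(ma-1)-\lambda^2m\tau\sigma\theta^2
-i\lambda\theta\big(ma\sigma+(ma-1)\tau\big)\Big]u .
\end{gather*}
The first equation gives $0<\tau\le\delta$ and
$-\lambda\tau^2\le\dot\tau\le-\lambda\tau^2/4$. Hence
$\int\tau^2\,dt\le4\delta/\lambda$. Since $\|w\|=a\nu+O(\tau^2)$, we have
$ma-1=b(s-\nu)/(2\nu)+O(\tau^2)$, and the other two equations give
\[
\dot s=\tfrac{ab}2(\nu-s)+O(\tau^2),\qquad
\dot\nu=\tfrac{ab}2(s-\nu)+O(\tau^2).
\]
Solving for $s+\nu$ and $s-\nu$, we find that $s$, $\nu$ and $ma$ all equal
$1+O(\delta)$. So for small $\delta$ the bounds \eqref{regime} hold for all
$t\ge0$. Moreover $\tau\to0$ and $\tau(t)\ge\delta/(1+\lambda\delta t)$.

Integrating the equation for $u$ gives
\[
u(t)=\exp\big(\xi(t)-\gamma(t)\theta^2-i\omega(t)\theta\big)
\]
with real functions $\xi,\gamma,\omega$. Here $\gamma$ converges because
$\dot\gamma=O(\tau^2)$, and then $\xi$ is bounded by \eqref{regime}. Also
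$\dot\omega=\lambda\tau(1+O(\delta))$, so $\omega\to+\infty$ for small $\delta$.
The Riemann--Lebesgue lemma gives $u(t)\rightharpoonup0$. Hence every weak
cluster point of $x(t)$ or $y(t)$ has the form $(0,s,0)$ with $s>0$.

\emph{The operator.} We now remove all nonzero solutions without changing this
trajectory. Let $\Gamma=\{x(t),y(t):t\ge0\}\subset B$. Choose a compact
injective linear operator $Q$ on $\HH$ with $\|Q\|\le1$, and put
\[
g(z)=\operatorname{dist}(Qz,Q\Gamma),\qquad \TT z=A(\Pi z)+g(\Pi z)\,\Pi z .
\]
The function $g$ is $1$-Lipschitz, sequentially weakly continuous, and at most
$6$ on $B$. So $\TT$ is sequentially weakly continuous on $B\supset\CC$ and
Lipschitz with $\beta=22$, and $\lambda<1/(1+\beta^2)$. Since $g=0$ on $\Gamma$,
the pair $(x,y)$ also solves \eqref{DS} for $\TT$.

For $z=(\tau,s,u)\in\CC$,
\[
\ip{\TT z}{z}=|\tau|^3+(s^2-\|u\|^2)+g(z)\|z\|^2
\]
is a sum of three nonnegative terms. If $z\ne0$ were a solution, then
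\eqref{MVI} with $v=0$ would force $\tau=0$, $s=\|u\|$ and $g(z)=0$. As $\Gamma$
is bounded and $Q$ is injective, $g(z)=0$ makes $z$ the weak limit of a sequence
in $\Gamma$. The corresponding times tend to infinity, because the first
coordinates of $x(t)$ and $y(t)$ are positive and continuous. Then $z=(0,s,0)$
with $s>0$, which contradicts $s=\|u\|$.

Since $\TT0=0$, it follows that $S=\{0\}$. The general monotonicity condition
holds because $G(z,0)=-\ip{\TT z}{z}\le0$ on $\CC$. Yet $0$ is not a weak
cluster point of $x(t)$ or of $y(t)$.
\end{example}

\section{Conclusion}\label{conclusion}

For monotone mixed variational inequalities, the two-point inequality
\eqref{star} supplies both the Lyapunov estimate for the
forward-backward-forward system and the identification of its weak limit. The
proof uses the proximal map only through \eqref{firm} and the description of $S$
as the fixed point set of $Y$. It therefore applies unchanged, with a constant
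stepsize, when $P$ is the resolvent of a maximally monotone operator. For
sequentially weakly continuous $\TT$, monotonicity can be relaxed to
$h$-pseudomonotonicity. The general monotonicity condition suffices in finite
dimensions, but not in general.

\end{document}
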